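\documentclass[11pt,journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
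\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\One}{\mathds{1}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Linear Time-Invariant Diffusion Strategies with Unknown Delays: A Speed Limit and a Way Around It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion LMS is stable in the mean for all constant communication delays. However, it averages over a network with spectral gap $\gamma$ at a rate of order $\gamma$, whereas momentum reaches $\sqrt{\gamma}$ when there are no delays. Can one strategy have both properties? We answer this question for identical agents that run a fixed linear recursion of any order, broadcast $K$ vectors per sample, and receive only the weighted sum of their neighbors' broadcasts. Suppose that, with white regressors, the mean estimates settle within a fixed tolerance of the network average, with transient at most $Ge^{-ri}$, on every symmetric network with gap at least $\gamma$. If this holds without delays and the strategy is stable for all delays, then $\min\{1,r\}=O(\gamma K^2)$. If it holds at just two delays that differ by $\Delta$, then $\min\{1,r\Delta\}=O(\gamma\min\{K,\ln 8G\}^2)$. A cascade of diffusion stages attains both bounds up to constants. In particular, diffusion LMS has the optimal order of rate in this class when $K$ or $G$ is bounded and the delay is uncertain. The restriction to weighted sums is essential: a variant with one message per link keeps the step-size condition of diffusion LMS and has rate of order $\sqrt{\gamma}/(1+\Gamma)$ for all constant delays, where the largest delay $\Gamma$ is unknown.
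\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} networks learn from streaming data by alternating local updates with exchanges between neighbors~\cite{Cattivelli}. When messages arrive late, the simplest policy is to combine whatever has arrived, with no waiting and no time stamps. Hua, Nassif, Richard, Wang and Sayed~\cite{Hua} proved that diffusion LMS operated in this way converges in the mean for every pattern of constant delays, under the step-size condition of the undelayed algorithm. Wu \emph{et al.}~\cite{Wu} obtained delay-free step-sizes for related methods with convex costs and time-varying delays.

These methods spread information slowly. On a network with spectral gap $\gamma$, they need about $1/\gamma$ exchanges to form a global average. Without delays, one extra memory per agent reduces this to $1/\sqrt{\gamma}$~\cite{Muthu,Oreshkin}, which is the optimal order~\cite{Sarlette,Scaman}. It is natural to ask whether the robustness found in~\cite{Hua} can be combined with this speed.

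Earlier work gives partial answers. A trade-off between speed and delay margin for one first-order protocol appears in~\cite{Olfati}. The slowdown of first-order consensus is bounded in~\cite{Tsianos}, and conditions under which a given protocol tolerates delays are derived in~\cite{Munz}. The algorithms of~\cite{Even} use known bounds on the link delays. For a single optimizer, it was recently shown that the heavy-ball and Nesterov methods lose their acceleration under a fixed gradient delay, and that a method tuned to the known delay recovers it~\cite{Dream}. To our knowledge, no earlier result limits the speed of recursions of \emph{arbitrary order and message size} when the communication delay is unknown.

This paper proves such limits for \emph{broadcast strategies}, in which identical agents run a fixed linear recursion and see their neighbors only through a weighted sum. With white regressors and symmetric weights, we determine the best worst-case rate of the mean transient up to constants, as a function of the gap, the delay range, the message size and the permitted overshoot (Theorems~\ref{th:stab}, \ref{th:two} and~\ref{th:cascade}). An uncertainty of one sample is enough to rule out acceleration, unless both the messages and the overshoot grow as $\gamma\to0$. For gossip-type recursions, even that does not help (Theorem~\ref{th:gossip}). We also give bounds for a single known network with equal self-weights (Theorem~\ref{th:fixed}). Finally, acceleration returns if each link carries its own message (Theorem~\ref{th:reflect}). Strategies that use time stamps, periodic schedules or agent-specific coefficients lie outside the class, and the limits are not claimed for them.

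The cause is simple to state. For a signal that grows exponentially, an extra delay has the same effect as a smaller eigenvalue of the combination matrix. An agent that sees only a weighted sum therefore confuses late agreement with disagreement.

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} states the results, Section~\ref{sec:4} gives two examples, and Section~\ref{sec:5} concludes. Proofs are in the appendices.

\medskip
\noindent\emph{Notations:} Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\col\{\cdot\}$ for stacking, and $\otimes$ for the Kronecker product. The all-ones vector is $\One$, and $\bPi\triangleq\One\One^\top/N$. The letter $i$ is time and $j=\sqrt{-1}$. A sequence $s_i$ has generating function $\sum_{i\ge0}s_iz^i$, so that $z$ stands for a delay of one sample.

\section{Data model and diffusion strategies}\label{sec:2}

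A network of $N$ agents is described by a symmetric matrix $\bA=[a_{\ell k}]$ with non-negative entries and $\bA\One=\One$. Its \emph{gap} is one minus its second largest eigenvalue. The link from $\ell$ to $k$ has a constant integer delay $\tau_{\ell k}\ge0$, with $\tau_{kk}=0$, and $\Gamma\triangleq\max\tau_{\ell k}$. We speak of the \emph{common delay} $\tau$ when $\tau_{\ell k}=\tau$ for all $\ell\ne k$.

At each time $i\ge1$, agent $k$ observes a regressor $\bx_{k,i}\in\mathbb{R}^M$ and
\begin{equation}
 d_{k,i}=\bx_{k,i}^\top\bw_k^*+v_{k,i}.
\end{equation}
The \emph{single-task} model of~\cite{Hua} is the case where all $\bw_k^*$ are equal. All variables of all algorithms are zero for $i\le0$. The delayed diffusion LMS of~\cite{Hua} is
\begin{subequations}\label{eq:dlms}
\begin{align}
 \bpsi_{k,i}&=\bw_{k,i-1}+\mu_k\bx_{k,i}(d_{k,i}-\bx_{k,i}^\top\bw_{k,i-1}),\label{eq:adapt}\\
 \bw_{k,i}&=\sum_{\ell}a_{\ell k}\bpsi_{\ell,i-\tau_{\ell k}}.\label{eq:comb}
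\end{align}
\end{subequations}

More generally, let each agent store $n$ vectors as the columns of an $M\times n$ matrix $\bS_{k,i}$ and transmit the $K$ columns of a matrix $\bPsi_{k,i}$. A \emph{broadcast strategy of width $K\ge1$} is a recursion
\begin{subequations}\label{eq:class}
\begin{align}
 \bg_{k,i}&=\bx_{k,i}(d_{k,i}-\bx_{k,i}^\top\bS_{k,i-1}\bp),\\
 \bPsi_{k,i}&=\bS_{k,i-1}\bH+\bg_{k,i}\bb^\top,\\
 \bS_{k,i}&=\bS_{k,i-1}\bF+\bg_{k,i}\bff^\top+\Big(\sum_\ell a_{\ell k}\bPsi_{\ell,i-\tau_{\ell k}}\Big)\bL,\\
 \bw_{k,i}&=\bS_{k,i}\bo .
\end{align}
\end{subequations}
The order $n$ is arbitrary. The real matrices $\bF,\bH,\bL$ and vectors $\bp,\bb,\bff,\bo$ do not depend on $k$ or $i$, and their entries may have any sign. Such state-space descriptions are standard~\cite{Sundararajan}. The class contains diffusion and consensus LMS with a common step-size, exact diffusion~\cite{Yuan}, gradient tracking with one exchange per sample, and their versions with constant momentum.

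\section{Performance analysis}\label{sec:3}

\begin{assumption}\label{asp:1}
The regressors and noises are mutually independent, and their laws do not depend on $i$. The noises have mean zero and variance $\sigma^2$. The matrices $\bR_k=\expec\,\bx_{k,i}\bx_{k,i}^\top$ equal $\bI$, except in Theorem~\ref{th:reflect}(a).
\end{assumption}

This assumption holds throughout. The minimizer of $\sum_k\expec(d_{k,i}-\bx_{k,i}^\top\bw)^2$ is then the average of the $\bw_k^*$, and the mean estimates take the form
\begin{equation}
 \col\{\expec\bw_{k,i}\}=(\bT_i\otimes\bI)\,\col\{\bw_k^*\}
\end{equation}
with $N\times N$ matrices $\bT_i$. On a given network with given delays, we call a strategy \emph{stable} if the $\bT_i$ are bounded. For $r>0$ and $G\ge1$, we call it \emph{$(r,G)$-accurate} if there is a matrix $\bT_\infty$ with
\begin{equation}\label{eq:acc}
 \|\bT_\infty-\bPi\|\le\tfrac14,\qquad \|\bT_i-\bT_\infty\|\le Ge^{-ri}\quad(i\ge0).
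\end{equation}
We refer to $r$ as the rate and to $G$ as the overshoot. The first condition asks only for rough averaging, so our speed limits also apply to every strategy with smaller bias.

\subsection{Modal Recursion}

Suppose that all self-weights equal $a<1$, and write $\bA=a\bI+(1-a)\bB$.

\begin{lemma}\label{lem:modal}
Fix $a$ and a broadcast strategy of width $K$. There are polynomials $\nu(z,X)$ and $\chi(z,X)$, of degree at most $K$ in $X$ and with $\chi(0,0)=1$, with the following property. For every $\bB$ and every common delay $\tau$, the matrix $\bT_i$ multiplies each eigenvector of $\bB$ with eigenvalue $\lambda$ by a scalar $s_i^\tau(\lambda)$, and near $z=0$,
\begin{equation}\label{eq:U}
 (1-z)\sum_{i\ge0}s_i^\tau(\lambda)z^i=U(z,z^{1+\tau}\lambda),\qquad U\triangleq\nu/\chi .
\end{equation}
The nonzero modes of the mean recursion along this eigenvector are the reciprocals of the zeros of $\chi(z,z^{1+\tau}\lambda)$.
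\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apd:A}.
\end{IEEEproof}

From now on, $0<\gamma<1/2$ and $\Lambda\triangleq1-2\gamma$. For $0<\lambda\le\Lambda$, consider four agents with $\bA=(\bI+\bB)/2$. The matrix $\bB$ has weight $(1+\lambda)/2$ on the links $\{1,2\}$ and $\{3,4\}$, and weight $(1-\lambda)/4$ on the other four links. Its eigenvalues are $1$, $\lambda$, and $-(1+\lambda)/2$ twice. Thus $\bA$ is positive definite, has positive entries, and has gap at least $\gamma$. We call these the \emph{test networks}. A strategy that is guaranteed on all networks with gap at least $\gamma$ must work on them.

For a polynomial $D(z,X)$ with $D(0,0)\ne0$, define the property
\begin{equation}
 Z(\tau,r):\qquad D(z,z^{1+\tau}\lambda)\ne0\quad\text{for all }|z|<e^r,\ 0<\lambda\le\Lambda .
\end{equation}
It involves only real $\lambda\le\Lambda$. The next lemma is the main tool. It shows that uncertainty in the delay extends this property to a complex neighborhood of $\Lambda$.

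\begin{lemma}\label{lem:ext}
In each of the following cases, $D(1,\Lambda/(1+y))\ne0$ for all complex $y$ with $|y|\le\delta$.
\begin{itemize}
\item[(a)] $Z(\tau,r)$ and $Z(\tau+\Delta,r)$ hold, $0<r\Delta\le1$, and $\delta=r\Delta/50$.
\item[(b)] $Z(\tau,r)$ holds, $Z(\tau',0)$ holds for all $\tau'\ge0$, $0<r(1+\tau)\le1$, and $\delta=r(1+\tau)/75$.
\end{itemize}
In case (a), for every polynomial $P$, the value of $|P/D|$ at these points is at most its supremum over the points $(z,z^{1+\tau'}\lambda)$ with $\tau'\in\{\tau,\tau+\Delta\}$, $0<\lambda\le\Lambda$, and $z=e^c$, $c\in\mathbb{C}$, $|c|\le r/2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apd:B}.
\end{IEEEproof}

Lemma~\ref{lem:ext} is a quantitative relative of the Bernstein--Siciak cross theorem for separately analytic functions~\cite{Jarnicki}, and we prove it by the classical method of analytic discs. The link between delay-independent stability and two-variable polynomials, used in case (b), goes back at least to~\cite{Kamen}.

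\subsection{Limits on the Convergence Rate}

The first result gives the price of the property established in~\cite{Hua}.

\begin{theorem}[Delay-independent stability]\label{th:stab}
Suppose that, on every test network, a broadcast strategy of width $K$ is stable at every common delay and $(r,G)$-accurate at the common delay $\tau$. Then
\begin{equation}
 \min\{1,\,r(1+\tau)\}\le600\,\gamma K^2 .
\end{equation}
\end{theorem}

The case $\tau=0$ shows that the price is paid even if no delay occurs. One might hope to avoid it by tolerating only a small range of delays. However, two values already impose a similar limit.

\begin{theorem}[Two delays]\label{th:two}
Suppose that, on every test network, a broadcast strategy of width $K$ is $(r,G)$-accurate at the common delays $\tau$ and $\tau+\Delta$, where $\Delta\ge1$. Then
\begin{equation}
 \min\{1,\,r\Delta\}\le400\,\gamma K_G^2,\qquad K_G\triangleq\min\{K,\ln 8G\}.
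\end{equation}
\end{theorem}

To keep a rate of order $\sqrt\gamma$ at the delays $0$ and $1$, a strategy therefore needs $\Omega(\gamma^{-1/4})$ vectors per message \emph{and} an overshoot $\exp(\Omega(\gamma^{-1/4}))$. Local memory does not help.

We say that a strategy has an \emph{agreement mode} if $\chi(1,1)=0$. This means that, when all $\bw_k^*$ vanish, some nonzero state shared by all agents is an equilibrium of the mean recursion. Gossip iterations, exact diffusion and gradient tracking have this property. Delays can bias their limits, so the next result makes no assumption on the limit.

\begin{theorem}[Agreement modes]\label{th:gossip}
Consider a broadcast strategy of any width with an agreement mode. Suppose that, on every test network, its modes in the directions orthogonal to $\One$ have modulus at most $e^{-r}<1$ at the common delay $\tau$.
\begin{itemize}
\item[(a)] If the same holds at the common delay $\tau+\Delta$, where $\Delta\ge1$, then $\min\{1,r\Delta\}\le100\gamma$.
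\item[(b)] If these modes have modulus at most $1$ at every common delay, then $\min\{1,r(1+\tau)\}\le150\gamma$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}[Proof of Theorems \ref{th:stab}--\ref{th:gossip}]
See Appendix~\ref{apd:C}.
\end{IEEEproof}

\subsection{Diffusion Attains the Limits}

Consider a cascade of $K$ stages. The first stage $\bw^{(1)}_{k,i}$ is~\eqref{eq:dlms} with $\mu_k=\mu$. Stage $m\ge2$ applies the combination step~\eqref{eq:comb} to
\begin{equation}
 \bpsi^{(m)}_{k,i}=(1-\mu)\bw^{(m)}_{k,i-1}+\mu\bw^{(m-1)}_{k,i-1}.
\end{equation}
The estimate is $\bw_{k,i}=\sum_{m=1}^Ko_m\bw^{(m)}_{k,i}$. With $\cC_n$ the Chebyshev polynomial of the first kind, we choose
\begin{equation}\label{eq:cheb}
 \mu=\frac{\min\{1,\gamma K^2\}}{6},\qquad\theta=\frac{\mu}{\mu+\gamma},\qquad
 p(y)\triangleq\sum_{m=1}^Ko_my^m=\frac{y\,\cC_{K-1}(y/\theta)}{\cC_{K-1}(1/\theta)}.
\end{equation}
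This is a broadcast strategy of width $K$ that uses no information about the delays. For $K=1$ it is diffusion LMS. Cascades of consensus filters~\cite{Franceschelli} and Chebyshev weights~\cite{Scaman} are known devices.

\begin{theorem}[Achievability]\label{th:cascade}
On every network with gap at least $\gamma$, and for all constant delays, the cascade is $(r,G)$-accurate with
\begin{equation}
 r=\frac{\min\{1,\gamma K^2\}}{12(1+\Gamma)},\qquad G=6^K/3 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:law}
Let $\Gamma\ge1$, $G\ge2$ and $400\gamma K_G^2<1$. Let $r^\star$ be the supremum of the $r$ for which some broadcast strategy of width at most $K$ is $(r,G)$-accurate on all networks with gap at least $\gamma$, for all constant delays up to $\Gamma$. Then
\begin{equation}
 \frac{1}{864}\,\frac{\gamma K_G^2}{\Gamma}\;\le\;r^\star\;\le\;400\,\frac{\gamma K_G^2}{\Gamma}.
\end{equation}
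\end{corollary}
\begin{IEEEproof}[Proof of Theorem \ref{th:cascade} and Corollary \ref{cor:law}]
See Appendix~\ref{apd:D}.
\end{IEEEproof}

When $K$ or $G$ is bounded, the rate of diffusion LMS is thus optimal up to a constant. Theorem~\ref{th:cascade} concerns the mean only. For large $K$ the cascade may amplify noise strongly, and its role is to show that the limits are tight.

\subsection{A Known Network and the Steady-state MSD}

So far, one strategy had to serve a family of networks. The next result allows it to be tuned to a single network. We say that a strategy \emph{settles in $I$ steps with overshoot $G\ge1$} if $\|\bT_i-\bPi\|\le G$ for all $i$ and $\|\bT_i-\bPi\|\le1/4$ for $i\ge I$.

\begin{theorem}[Fixed network]\label{th:fixed}
Fix a network whose self-weights all equal $a\le1/2$ and whose gap is exactly $\gamma\le1/4$. Consider a broadcast strategy of any width that has no mode of modulus larger than $1$ on this network at the common delay $\tau$. Let $\Delta\ge1$.
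\begin{itemize}
\item[(a)] If it settles in $I$ steps with overshoot $G$ at the common delays $\tau$ and $\tau+\Delta$, then $I\ge\Delta/(12G\gamma)$. Conversely, diffusion LMS with $\mu_k=\gamma/7$ settles in at most $40(1+\Gamma)/\gamma$ steps with overshoot $2$, for all constant delays.
\item[(b)] In the single-task model with parameter $\bw^*\ne\boldsymbol{0}$, suppose that $\|\bw^*-\expec\bw_{k,i}\|\le Ge^{-ri}\|\bw^*\|$ for all $i$ at the common delay $\tau+\Delta$. Then, at the common delay $\tau$, the mean-square deviation (MSD) satisfies
\begin{equation}\label{eq:msd}
 \liminf_{i\to\infty}\frac1N\sum_k\expec\|\bw^*-\bw_{k,i}\|^2\ge\frac{\sigma^2M}{4N}\sum_{\lambda}\big(1-\lambda^{2/\Delta}\big).
\end{equation}
The sum is over the eigenvalues $\lambda\in(0,1)$ of $\bB$, with multiplicity, for which $1-\lambda^{1/\Delta}\le(1-e^{-r})/(2G)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
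See Appendix~\ref{apd:E}.
\end{IEEEproof}

\subsection{Acceleration with One Message per Link}

Now let agent $k$ send a separate vector $\bmm_{k\ell,i}$ to each $\ell$ with $a_{k\ell}>0$. The case $\ell=k$ is a local variable. Keep the adaptation step~\eqref{eq:adapt}, and replace~\eqref{eq:comb} by
\begin{subequations}\label{eq:reflect}
\begin{align}
 \bmm_{k\ell,i}&=\bpsi_{k,i}+\beta\,(\bw_{k,i-1}-\bmm_{\ell k,i-1-\tau_{\ell k}}),\\
 \bw_{k,i}&=\sum_\ell a_{\ell k}\bmm_{\ell k,i-\tau_{\ell k}}.
\end{align}
\end{subequations}
The subtracted vector is the one that $k$ received from $\ell$ in the previous iteration, so no delay needs to be known. For $\beta=0$ this is~\eqref{eq:dlms}.

\begin{theorem}[Per-link messages]\label{th:reflect}
Consider~\eqref{eq:adapt} and~\eqref{eq:reflect} with any constant delays and $0\le\beta<1$.
\begin{itemize}
\item[(a)] Let the $\bR_k$ be arbitrary positive definite matrices. If $0<\mu_k<2/\lambda_{\max}(\bR_k)$ for all $k$, the mean estimates converge exponentially to a limit that does not depend on the delays. In the single-task model the limit is the true parameter, and the MSD is bounded if $\|\expec(\bI-\mu_k\bx_{k,i}\bx_{k,i}^\top)^2\|<1$ for all $k$.
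\item[(b)] Let $\bR_k=\bI$ and $\mu_k=1-\beta=\sqrt\gamma/3$. On every network with gap at least $\gamma$, the strategy is $(r,G)$-accurate with
\begin{equation}
 r=\frac{\sqrt\gamma}{3(1+\Gamma)},\qquad G=\tfrac32\sqrt{1+\Gamma}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apd:F}.
\end{IEEEproof}

The device in~\eqref{eq:reflect} has a long history. Sending reflected waves to tolerate constant delays is the scattering method of~\cite{Anderson}, which was applied to distributed optimization in~\cite{Hatanaka}. Similar edge variables occur in the primal-dual method of multipliers~\cite{Zhang}, and the square-root gain from edge reflections is familiar from quantum walks~\cite{Szegedy}. Theorem~\ref{th:reflect} shows that both properties hold together for LMS, with explicit constants. Since $G$ does not depend on $\gamma$, Theorem~\ref{th:two} shows that for fixed $\Gamma\ge1$ and small $\gamma$ no broadcast strategy, of any width, gives this guarantee.

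\section{Examples}\label{sec:4}

\emph{Momentum.} Without delays,~\eqref{eq:reflect} reduces to the broadcast strategy of width one
\begin{equation}\label{eq:hb}
 \bw_{k,i}=\sum_\ell a_{\ell k}(\bpsi_{\ell,i}+\beta\bw_{\ell,i-1})-\beta\bpsi_{k,i-1}.
\end{equation}
By Theorem~\ref{th:reflect}(b), the class~\eqref{eq:class} therefore does contain strategies that are accelerated at zero delay. If the broadcasts in~\eqref{eq:hb} have the common delay $\tau$, its modes on a test network are determined by
\begin{equation}
 1-\beta z(1+\lambda z^\tau)+\beta^2z^2=0 .
\end{equation}
Take $\gamma=9\times10^{-6}$, $\mu_k=1-\beta=10^{-3}$ and $\lambda=\Lambda$. For $\tau=0$, both modes decay at a rate of about $10^{-3}$. For $\tau=1$, one of them decays at a rate of about $1.9\times10^{-5}$. The form~\eqref{eq:reflect} of the same recursion keeps a rate of at least $5\times10^{-4}$.

\emph{Rings.} Consider the single-task model on a ring with $a=1/2$, so that $\bB$ has eigenvalues $\cos(2\pi m/N)$. Fix $G$, let $\Delta=1$ and $r\le1$, and let $N^2r$ be large. On the order of $N\sqrt r$ eigenvalues satisfy $r/(8G)\le1-\lambda\le r/(4G)$. Hence~\eqref{eq:msd} gives an MSD of order at least $\sigma^2Mr^{3/2}$. Under the hypotheses of Theorem~\ref{th:fixed}(b), the centralized order $\sigma^2Mr/N$ can be reached only if $r=O(N^{-2})$, that is, only at the diffusive rate.

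\section{Conclusion}\label{sec:5}

For linear time-invariant broadcast strategies of bounded width, delay-independent stability forces the slow mixing of diffusion LMS. Requiring good behavior at two delays has the same effect when either the width or the overshoot is bounded. For symmetric weights and constant delays, separate messages on each link restore acceleration without any knowledge of the delays. The constants have not been optimized, and tightness has been shown only for the mean behavior at the fixed tolerance in~\eqref{eq:acc}.

\appendices

\section{Proof of Lemma 1}\label{apd:A}

By independence, $\expec\bg_{k,i}=\bw_k^*-\expec\bS_{k,i-1}\bp$, so the $M$ coordinates decouple. At the common delay $\tau$, the combination multiplies generating functions by $a\bI+(1-a)z^\tau\bB$, so the eigenvectors of $\bB$ decouple too. Put
\[
 \bF'=\bF-\bp\bff^\top,\qquad\bH'=\bH-\bp\bb^\top,\qquad Y=az+(1-a)X .
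\]
A unit input along an eigenvector has generating function $z/(1-z)$. With $X=z^{1+\tau}\lambda$, the generating function $\bs^\top$ of the corresponding row of mean states satisfies
\begin{equation}
 (1-z)\,\bs^\top(\bI-z\bF'-Y\bH'\bL)=z\bff^\top+Y\bb^\top\bL .
\end{equation}
This gives the statement on modes, and it gives~\eqref{eq:U} with
\begin{equation}
 \chi=\det(\bI-z\bF'-Y\bH'\bL),\qquad
 \nu=\det\begin{bmatrix}\bI-z\bF'-Y\bH'\bL&\bo\\-z\bff^\top-Y\bb^\top\bL&0\end{bmatrix}.
\end{equation}
In both determinants, $X$ multiplies a matrix of rank at most $K$, because $\bL$ has $K$ rows. Hence both have degree at most $K$ in $X$.

\section{Proof of Lemma 2}\label{apd:B}

Let $\Omega=\{\zeta:|\zeta|\le1,\ \mathrm{Im}\,\zeta\ge0\}$. Its boundary consists of a diameter and an arc. With $\kappa=1+\sqrt2$, define
\begin{equation}
 \varphi_0(\zeta)=\kappa\zeta,\qquad\varphi_1(\zeta)=\kappa\,\frac{j-\zeta}{1-j\zeta},\qquad\zeta_0=j/\kappa .
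\end{equation}
Both functions are holomorphic near $\Omega$, have modulus at most $\kappa$ on $\Omega$, and equal $j$ at $\zeta_0$. The function $\varphi_0$ is real on the diameter. The M\"obius map $\varphi_1$ sends $1,j,-1$ to $-\kappa,0,\kappa$, so it is real on the arc.

Fix $y$ and put $t=\ln(1+y)$, so that $|t|\le\delta/(1-\delta)$. For $m=0,1$, let
\begin{equation}
 \xi_m=|t|(1+\varphi_m^2)+\mathrm{Re}\,t+\varphi_m\,\mathrm{Im}\,t .
\end{equation}
The Cauchy--Schwarz inequality gives $|\mathrm{Re}\,t+\varphi_m\mathrm{Im}\,t|\le|t|\sqrt{1+|\varphi_m|^2}$. Consequently,
\begin{equation}\label{eq:xi}
 \xi_m(\zeta_0)=t,\qquad|\xi_m|\le9.5\,|t|\ \text{ on }\Omega,\qquad\xi_m\ge0\ \text{ wherever $\varphi_m$ is real}.
\end{equation}

\emph{Case (a).} Define holomorphic functions on $\Omega$ by
\begin{equation}
 z=e^{(\xi_1-\xi_0)/\Delta},\qquad X=z^{1+\tau}\Lambda e^{-\xi_0}=z^{1+\tau+\Delta}\Lambda e^{-\xi_1}.
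\end{equation}
At $\zeta_0$ we have $(z,X)=(1,\Lambda/(1+y))$. Since $|t|\le r\Delta/49$, the exponent of $z$ has modulus at most $r/2$. On the diameter, $\Lambda e^{-\xi_0}\in(0,\Lambda]$, so $D(z,X)\ne0$ by $Z(\tau,r)$. On the arc, $\Lambda e^{-\xi_1}\in(0,\Lambda]$, so $D(z,X)\ne0$ by $Z(\tau+\Delta,r)$.

The same holds with $t$ replaced by $\epsilon t$, for every $\epsilon\in[0,1]$. The winding number of $D(z,X)$ along $\partial\Omega$ therefore does not depend on $\epsilon$. It is zero at $\epsilon=0$, where the function is the constant $D(1,\Lambda)\ne0$. By the argument principle, $D(z,X)$ has no zero in $\Omega$, and in particular none at $\zeta_0$. The maximum principle for $(P/D)(z,X)$ on $\Omega$ gives the last claim of the lemma.

\emph{Case (b).} We first show that
\begin{equation}\label{eq:bidisc}
 D(z,X)\ne0\quad\text{for }|z|<1,\ |X|<\Lambda .
\end{equation}
For this step we may divide out all factors $z-z_0$ with $|z_0|=1$, so that $D(z_0,\cdot)\not\equiv0$ for such $z_0$. For every $n\ge1$, the polynomial $D(z,z^n\Lambda)$ has no zero in $|z|<1$. By Hurwitz's theorem, neither does its limit $D(z,0)$.

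Next fix $|z_0|=1$, and take a subsequence along which $z_0^n\to\omega$. On the half-plane $\mathrm{Re}\,v>0$, the zero-free functions $D(z_0e^{-v/n},z_0^ne^{-v}\Lambda)$ converge locally uniformly to $D(z_0,\omega e^{-v}\Lambda)\not\equiv0$. Hence $D(z_0,X)\ne0$ for $0<|X|<\Lambda$. Also $D(z_0,0)\ne0$. Otherwise $D(z_1,\cdot)$ would have a zero near $0$ for all nearby $z_1$ on the unit circle. This zero would have to be $0$, whereas $D(\cdot,0)$ has finitely many zeros. Thus $D$ has no zero with $|z|=1$ and $|X|<\Lambda$. The number of zeros of $D(\cdot,X)$ in the unit disc is then the same for all $|X|<\Lambda$, and there are none at $X=0$. This proves~\eqref{eq:bidisc}.

Now define on $\Omega$
\begin{equation}
 \xi=10|t|(1+\varphi_1^2),\qquad z=e^{-\xi/(1+\tau)},\qquad X=z^{1+\tau}\Lambda e^{-\xi_0}=\Lambda e^{-\xi-\xi_0}.
\end{equation}
Again $(z,X)=(1,\Lambda/(1+y))$ at $\zeta_0$. We have $|\xi|\le70|t|<r(1+\tau)$, so $D(z,X)\ne0$ on the diameter by $Z(\tau,r)$. On the arc, if $t\ne0$, then $\xi\ge10|t|>|\xi_0|$. Thus $|z|<1$ and $|X|<\Lambda$ there, and~\eqref{eq:bidisc} applies. If $t=0$, the function is the constant $D(1,\Lambda)\ne0$. The winding-number argument of case (a) completes the proof.

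\section{Proof of Theorems 1--3}\label{apd:C}

We use Lemma~\ref{lem:modal} with $a=1/2$. Decreasing $r$ preserves all hypotheses. We may therefore assume $r(1+\tau)\le1$ in Theorems~\ref{th:stab} and~\ref{th:gossip}(b), and $r\Delta\le1$ in Theorems~\ref{th:two} and~\ref{th:gossip}(a). Let $\delta$ be as in the corresponding case of Lemma~\ref{lem:ext}.

In Theorem~\ref{th:gossip}, the polynomial $D=\chi$ satisfies the hypotheses of Lemma~\ref{lem:ext}. It vanishes at $(1,1)$, which corresponds to $y=-2\gamma$. Hence $\delta<2\gamma$, and both claims follow.

For Theorems~\ref{th:stab} and~\ref{th:two}, it suffices to show $\delta\le8\gamma K^2$ and $\delta\le8\gamma K_G^2$, respectively. We may assume $\delta>2\gamma$.

\emph{Step 1: the denominator.} Write $U=P/D$ with coprime polynomials. Both have degree at most $K$ in $X$, and $D(0,0)\ne0$. Suppose that, at a delay $\tau'$, the left side of~\eqref{eq:U} extends holomorphically to $|z|<e^{r'}$ for every $\lambda\in(0,\Lambda]$. We claim that $Z(\tau',r')$ holds.

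If $D(z,z^{1+\tau'}\lambda)$ had a zero in this disc for one $\lambda$, then by Hurwitz's theorem it would have a zero $z(\lambda)\ne0$ in the disc for all nearby $\lambda\in(0,\Lambda]$. By~\eqref{eq:U}, $P$ would vanish at the same points $(z,X)$. These points are distinct, since $\lambda=X/z^{1+\tau'}$. But coprime polynomials in two variables have finitely many common zeros. This proves the claim.

Stability at $\tau'$ thus gives $Z(\tau',0)$. Under accuracy at $\tau'$, with $s_i=s_i^{\tau'}(\lambda)$, the left side of~\eqref{eq:U} equals
\begin{equation}\label{eq:tail}
 s_\infty+(1-z)\sum_{i\ge0}(s_i-s_\infty)z^i,\qquad|s_\infty|\le\tfrac14,\quad|s_i-s_\infty|\le Ge^{-ri}.
\end{equation}
This gives $Z(\tau',r)$. So Lemma~\ref{lem:ext}(b) applies in Theorem~\ref{th:stab}, and Lemma~\ref{lem:ext}(a) applies in Theorem~\ref{th:two}.

\emph{Step 2: the steady-state response.} Define the rational function
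\begin{equation}
 h(u)=\frac{P}{D}\Big(1,\frac{\Lambda}{1-u^2}\Big).
\end{equation}
For imaginary $u$, the second argument lies in $(0,\Lambda]$, so $|h(u)|\le1/4$ by~\eqref{eq:tail}. In particular, $h$ is finite at infinity. By Lemma~\ref{lem:ext} with $y=-u^2$, it has no pole in $|u|\le\sqrt\delta$.

The point $u_0=\sqrt{2\gamma}$ lies in this disc and corresponds to $X=1$. Hence $D(1,1)\ne0$. Letting $z\uparrow1$ in~\eqref{eq:U} with $\lambda=1$, and using~\eqref{eq:acc}, we get
\begin{equation}
 h(u_0)=s_\infty^\tau(1)\ge\tfrac34 .
\end{equation}
Put $\eta=u_0/\sqrt\delta<1$, so that $\delta=2\gamma/\eta^2$.

\emph{Step 3: the width.} We use the classical Bernstein--Walsh argument. The function $h$ has degree at most $K$ in $u^2$. It therefore has at most $K$ poles $u_m$ in the right half-plane, counted with multiplicity. The function $h(u)\prod_m(u-u_m)/(u+\bar u_m)$ is holomorphic and bounded there, and its modulus is at most $1/4$ on the imaginary axis. The maximum principle and $|u_m|>\sqrt\delta$ give
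\begin{equation}
 3\le4h(u_0)\le\prod_m\frac{|u_0+\bar u_m|}{|u_0-u_m|}\le\Big(\frac{1+\eta}{1-\eta}\Big)^K .
\end{equation}
By concavity of $\tanh$ on $[0,\infty)$,
\[
 \eta\ge\tanh\frac{\ln3}{2K}\ge\frac1K\tanh\frac{\ln3}{2}=\frac1{2K}.
\]
Hence $\delta\le8\gamma K^2$ in both theorems. This proves Theorem~\ref{th:stab}.

\emph{Step 4: the overshoot.} In Theorem~\ref{th:two} we have $r\le1$. For $z=e^c$ with $|c|\le r/2$, the modulus of~\eqref{eq:tail} is at most
\begin{equation}
 \frac14+G\,\frac{e^{r/2}-1}{1-e^{-r/2}}=\frac14+Ge^{r/2}\le2G .
\end{equation}
By Lemma~\ref{lem:ext}(a), $|h|\le2G$ on $|u|\le\sqrt\delta$. On the right half of this disc, $\ln|4h|$ is subharmonic. It is at most $0$ on the diameter and at most $\ln8G$ on the arc. The bounded harmonic function $\frac4\pi\mathrm{Re}\arctan(u/\sqrt\delta)$ equals $0$ on the open diameter and $1$ on the open arc. Comparing the two at $u_0$ gives
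\begin{equation}
 \ln3\le\frac4\pi\,\arctan(\eta)\,\ln8G .
\end{equation}
Hence $\eta\ge1/(2\ln8G)$ and $\delta\le8\gamma(\ln8G)^2$. Together with Step 3, this proves Theorem~\ref{th:two}.

\section{Proof of Theorem 4 and Corollary 1}\label{apd:D}

Let $\bA(z)$ have $(k,\ell)$ entry $a_{\ell k}z^{1+\tau_{\ell k}}$. The response matrices $\bT^{(m)}_i$ of stage $m$ have generating function $\bPhi(z)^m/(1-z)$, where
\begin{equation}
 \bPhi(z)=\sum_{n\ge1}\mu(1-\mu)^{n-1}\bA(z)^n .
\end{equation}
Thus $\bPhi(z)^m=\expec\,\bA(z)^{N_m}$, where $N_m$ is a sum of $m$ independent geometric variables with parameter $\mu$.

The polynomial $\bA(z)^n$ has degree at most $n(1+\Gamma)$, and its coefficients are non-negative matrices that sum to $\bA^n$. Hence $\bT^{(m)}_\infty=\bPhi(1)^m$, and entrywise
\begin{equation}
 \boldsymbol{0}\le\bT^{(m)}_\infty-\bT^{(m)}_i\le\sum_{n>i/(1+\Gamma)}\Pr(N_m=n)\,\bA^n .
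\end{equation}
The spectral norm is monotone on non-negative matrices, and $\|\bA\|=1$. Since $\expec(1-\mu/2)^{-N_m}=2^m$, Markov's inequality gives
\begin{equation}\label{eq:stage}
 \|\bT^{(m)}_\infty-\bT^{(m)}_i\|\le2^m\exp\Big(-\frac{\mu i}{2(1+\Gamma)}\Big).
\end{equation}
The nonzero coefficients of $\cC_n$ alternate in sign. For $x\ge1$ we have $|\cC_n(jx)|\le(x+\sqrt{x^2+1})^n\le(3x)^n$ and $\cC_n(x)\ge x^n$. Therefore
\[
 \sum_m|o_m|=\frac{|\cC_{K-1}(j/\theta)|}{\cC_{K-1}(1/\theta)}\le3^{K-1}.
\]
With~\eqref{eq:stage}, this yields the stated $r$ and $G$.

It remains to bound the bias of $\bT_\infty=p(\bPhi(1))$. An eigenvalue $\alpha$ of $\bA$ gives the eigenvalue $\mu\alpha/(1-(1-\mu)\alpha)$ of $\bPhi(1)$. It equals $1$ for $\alpha=1$, and it lies in $[-\theta,\theta]$ for $-1\le\alpha\le1-\gamma$. We have $p(1)=1$. Put $x=\gamma/\mu\ge6/K^2$, so that $1/\theta=1+x$. Since $\cC_n(1+x)\ge1+n^2x$, on $[-\theta,\theta]$ we get
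\begin{equation}
 |p|\le\frac{1}{(1+x)(1+(K-1)^2x)}\le\frac1{1+K^2x/2}\le\frac14 .
\end{equation}
This proves Theorem~\ref{th:cascade}.

The upper bound in Corollary~\ref{cor:law} is Theorem~\ref{th:two} with $\tau=0$ and $\Delta=\Gamma$. For the lower bound, use the cascade of width $K'=\min\{K,\lfloor\log_63G\rfloor\}$. Its overshoot is at most $G$, and $K_G/6\le K'\le K_G$ because $G\ge2$. Its rate is at least $\gamma K'^2/(24\Gamma)$.

\section{Proof of Theorem 5}\label{apd:E}

Let $\lambda\in(0,1)$ be an eigenvalue of $\bB$, and put $z=\lambda^{1/\Delta}$. The points $(z,z^{1+\tau}\lambda)$ and $(z,z^{1+\tau+\Delta})$ coincide. By the hypothesis on the modes, $\chi$ does not vanish there. Both series below converge on the open unit disc under the hypotheses of either part, so~\eqref{eq:U} gives
\begin{equation}\label{eq:mask}
 (1-z)\sum_{i\ge0}s_i^\tau(\lambda)z^i=(1-z)\sum_{i\ge0}s_i^{\tau+\Delta}(1)z^i .
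\end{equation}

(a) Take $\lambda=1-\gamma/(1-a)$. Then $\lambda\ge1-2\gamma\ge1/2$ and $\ln(1/\lambda)\le3\gamma$. The difference $s_i^{\tau+\Delta}(1)-s_i^\tau(\lambda)$ is at least $1-2G$ for all $i$, and at least $1/2$ for $i\ge I$. By~\eqref{eq:mask}, $z^I/2\le(2G-1)(1-z^I)$. Hence
\[
 z^I\le1-\frac1{4G-1}\le e^{-1/(4G)},
\]
which gives $I\ge\Delta/(12G\gamma)$.

For diffusion LMS with $\mu=\gamma/7$, the first-stage formulas of Appendix~\ref{apd:D} give $\|\bT_i\|\le1$ and $\|\bT_\infty-\bPi\|\le\mu/(\mu+\gamma)=1/8$. By~\eqref{eq:stage}, the transient is at most $1/8$ once $i\ge39(1+\Gamma)/\gamma$.

(b) For an eigenvalue in the sum~\eqref{eq:msd}, the right side of~\eqref{eq:mask} differs from $1$ by at most $G(1-z)/(1-e^{-r})\le1/2$. The left side equals $\sum_{t\ge1}(s_t^\tau(\lambda)-s_{t-1}^\tau(\lambda))z^t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:h2}
 \sum_{t\ge1}\big(s_t^\tau(\lambda)-s_{t-1}^\tau(\lambda)\big)^2\ge\frac{1-z^2}{4}.
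\end{equation}

We may assume $\sigma>0$. The entries of the vectors $\bx_{\ell,t}v_{\ell,t}/\sigma$ are orthonormal random variables. Multiply~\eqref{eq:class} by one of them and take expectations. The resulting correlations vanish before time $t$. By independence, they obey the mean recursion, with the input replaced by an impulse of size $\sigma$ at agent $\ell$ and time $t$ in the corresponding coordinate. Hence
\[
 \expec\big[\bw_{k,i}\bx_{\ell,t}^\top v_{\ell,t}\big]/\sigma=\sigma\,[\bT_{i-t+1}-\bT_{i-t}]_{k\ell}\,\bI,\qquad1\le t\le i .
\]
Bessel's inequality gives
\begin{equation}
 \sum_k\expec\|\bw^*-\bw_{k,i}\|^2\ge\sigma^2M\sum_{t=1}^i\|\bT_t-\bT_{t-1}\|_F^2 .
\end{equation}
Expanding in an orthonormal eigenbasis of $\bB$ and using~\eqref{eq:h2} proves~\eqref{eq:msd}.

\section{Proof of Theorem 6}\label{apd:F}

(a) Write $\bb_{\ell k,i}=\bmm_{\ell k,i-\tau_{\ell k}}$ for the received vectors. For a family of link vectors, put $\|\bmm\|_A^2=\sum_{\ell,k}a_{\ell k}\|\bmm_{\ell k}\|^2$. Let tildes denote the difference of two solutions of the mean recursion. Since $\widetilde{\bw}_{k,i-1}$ is the weighted average of the $\widetilde{\bb}_{\ell k,i-1}$, the cross term vanishes and
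\begin{equation}\label{eq:energy}
 \sum_\ell a_{\ell k}\|\widetilde{\bmm}_{k\ell,i}\|^2=\|\widetilde{\bpsi}_{k,i}\|^2+\beta^2\Big(\sum_\ell a_{\ell k}\|\widetilde{\bb}_{\ell k,i-1}\|^2-\|\widetilde{\bw}_{k,i-1}\|^2\Big).
\end{equation}
Choose $\vartheta\in(0,1)$ with $\vartheta\ge\beta$ and $\vartheta\ge\|\bI-\mu_k\bR_k\|$ for all $k$. The bracket in~\eqref{eq:energy} is non-negative. Summing over $k$ and using the symmetry of $\bA$, we obtain
\begin{equation}\label{eq:contr}
 \|\widetilde{\bmm}_i\|_A\le\vartheta\,\|\widetilde{\bb}_{i-1}\|_A .
\end{equation}
The mean update without delays is thus an affine contraction. Its fixed point $\bmm^\star$ is a constant solution for all delays. From now on, tildes denote differences from this solution.

Let $q=\vartheta^{-2/(1+\Gamma)}$, and define the energy of the messages in transit:
\begin{equation}
 V_i=\sum_{\ell,k}a_{\ell k}\sum_{t=0}^{\tau_{\ell k}}q^{\tau_{\ell k}-t}\|\widetilde{\bmm}_{\ell k,i-t}\|^2 .
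\end{equation}
Separating the terms with $t=0$ and using~\eqref{eq:contr} gives, for $i\ge1$,
\begin{equation}\label{eq:lyap}
 qV_i\le q^{1+\Gamma}\|\widetilde{\bmm}_i\|_A^2+V_{i-1}-\|\widetilde{\bb}_{i-1}\|_A^2\le V_{i-1}.
\end{equation}
Also $\sum_k\|\widetilde{\bw}_{k,i}\|^2\le\|\widetilde{\bb}_i\|_A^2\le V_i$ and $V_0\le(1+\Gamma)\vartheta^{-2}\|\bmm^\star\|_A^2$. Therefore
\begin{equation}\label{eq:decay}
 \|\col\{\widetilde{\bw}_{k,i}\}\|\le\vartheta^{-1}\sqrt{1+\Gamma}\;\vartheta^{i/(1+\Gamma)}\,\|\bmm^\star\|_A .
\end{equation}

In the single-task model, every component of $\bmm^\star$ equals the true parameter. Identity~\eqref{eq:energy} then also holds for the random errors. Enlarge $\vartheta<1$ so that $\vartheta^2\ge\|\expec(\bI-\mu_k\bx_{k,i}\bx_{k,i}^\top)^2\|$ for all $k$. Then
\[
 \expec\|\widetilde{\bpsi}_{k,i}\|^2\le\vartheta^2\,\expec\|\widetilde{\bw}_{k,i-1}\|^2+\mu_k^2\sigma^2\,\mathrm{Tr}(\bR_k).
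\]
Relation~\eqref{eq:lyap} becomes $q\,\expec V_i\le\expec V_{i-1}+\mathrm{const}$. Since $q>1$, the MSD is bounded.

(b) Put $\mu=\sqrt\gamma/3$ and $\vartheta=\beta=1-\mu\ge2/3$. The constant term of the affine contraction has norm $\mu\|\col\{\bw_k^*\}\|$, so $\|\bmm^\star\|_A\le\|\col\{\bw_k^*\}\|$. Then~\eqref{eq:decay} gives the stated $r$ and $G$.

At the fixed point, $\sum_\ell a_{\ell k}\bmm^\star_{k\ell}=\bpsi_k$, so~\eqref{eq:hb} holds with constant vectors and $\bpsi_k=\beta\bw_k+\mu\bw_k^*$. Solving gives
\begin{equation}
 \bT_\infty=\mu(\bA-\beta\bI)\big((1+\beta^2)\bI-2\beta\bA\big)^{-1}.
\end{equation}
An eigenvalue $1-y$ of $\bA$ yields the eigenvalue $\mu(\mu-y)/(\mu^2+2\beta y)$ of $\bT_\infty$. It equals $1$ for $y=0$. For $y\ge\gamma$, it lies between $-\mu/(2\beta)\ge-1/4$ and $\mu^2/(2\beta\gamma)\le1/12$. Hence $\|\bT_\infty-\bPi\|\le1/4$.

\begin{thebibliography}{99}

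\bibitem{Cattivelli}
F.~S. Cattivelli and A.~H. Sayed, ``Diffusion LMS strategies for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, 2010.

\bibitem{Hua}
F.~Hua, R.~Nassif, C.~Richard, H.~Wang, and A.~H. Sayed, ``Diffusion LMS with communication delays: Stability and performance analysis,'' arXiv:2004.08881, 2020.

\bibitem{Wu}
X.~Wu, C.~Liu, S.~Magn\'usson, and M.~Johansson, ``Asynchronous distributed optimization with delay-free parameters,'' arXiv:2312.06508, 2023.

\bibitem{Muthu}
S.~Muthukrishnan, B.~Ghosh, and M.~H. Schultz, ``First- and second-order diffusive methods for rapid, coarse, distributed load balancing,'' \emph{Theory Comput. Syst.}, vol.~31, 1998.

\bibitem{Oreshkin}
B.~N. Oreshkin, M.~J. Coates, and M.~G. Rabbat, ``Optimization and analysis of distributed averaging with short node memory,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~5, 2010.

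\bibitem{Sarlette}
A.~Sarlette, ``Adding a single state memory optimally accelerates symmetric linear maps,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~11, 2016.

\bibitem{Scaman}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2017.

\bibitem{Olfati}
R.~Olfati-Saber and R.~M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{Tsianos}
K.~I. Tsianos and M.~G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{Munz}
U.~M\"unz, A.~Papachristodoulou, and F.~Allg\"ower, ``Delay robustness in consensus problems,'' \emph{Automatica}, vol.~46, no.~8, 2010.

\bibitem{Even}
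M.~Even, H.~Hendrikx, and L.~Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585, 2021.

\bibitem{Dream}
M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat, and W.~U. Bajwa, ``DREAM: Delay-resistant acceleration with momentum,'' arXiv:2610.37444, 2026.

\bibitem{Sundararajan}
A.~Sundararajan, B.~Van~Scoy, and L.~Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~4, 2020.

\bibitem{Yuan}
K.~Yuan, B.~Ying, X.~Zhao, and A.~H. Sayed, ``Exact diffusion for distributed optimization and learning--Part I: Algorithm development,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~3, 2019.

\bibitem{Jarnicki}
M.~Jarnicki and P.~Pflug, \emph{Separately Analytic Functions}. European Mathematical Society, 2011.

\bibitem{Kamen}
E.~W. Kamen, ``On the relationship between zero criteria for two-variable polynomials and asymptotic stability of delay differential equations,'' \emph{IEEE Trans. Autom. Control}, vol.~25, no.~5, 1980.

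\bibitem{Franceschelli}
M.~Franceschelli and A.~Gasparri, ``Multi-stage discrete time and randomized dynamic average consensus,'' \emph{Automatica}, vol.~99, 2019.

\bibitem{Anderson}
R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~5, 1989.

\bibitem{Hatanaka}
T.~Hatanaka, N.~Chopra, T.~Ishizaki, and N.~Li, ``Passivity-based distributed optimization with communication delays using PI consensus algorithm,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~12, 2018.

\bibitem{Zhang}
G.~Zhang and R.~Heusdens, ``Distributed optimization using the primal-dual method of multipliers,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~4, no.~1, 2018.

\bibitem{Szegedy}
M.~Szegedy, ``Quantum speed-up of Markov chain based algorithms,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2004.

\end{thebibliography}

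\end{document}
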